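# THE NUMBER OF SENSOR CLUSTERS IN D-OPTIMAL DESIGN FOR THE HEAT EQUATION IN A BOX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the distinct locations in a design of $m$ point sensors that maximizes the expected information gain for the heat equation in a rectangular box with Dirichlet boundary conditions. The noise is iid Gaussian with fixed variance. The prior has covariance proportional to $(\nu-\Delta)^{-s}$ and independent, not necessarily Gaussian, coefficients satisfying moment and entropy bounds. In dimensions $d\le3$ we prove that every optimal design occupies $\Theta((\log m)^{d/2})$ points, with no relaxation and no genericity assumption. In higher dimensions the same holds for all but countably many observation times. The upper bound applies to the interior sensors of every stationary design. It persists under sufficiently smooth correlated model error, and in a nonlinear version of the problem in which a constant diffusivity is also unknown. In contrast, in the linear Gaussian problem with periodic boundary conditions and no model error, every optimal design occupies $\Theta(m)$ points.

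## 1. Introduction

An experimenter who has $m$ sensors and wants to infer a function must decide where to put them. A standard Bayesian answer is to maximize the expected information gain, and a maximizer is called a D-optimal design [1, 2]. When the locations are optimized numerically, several sensors often land on the same point. This is known as sensor clusterization [3, 15].

Clusterization is surprising in an infinite-dimensional problem. A new location always reveals a new functional of the unknown, whereas a repeated location only averages noise. One would like to know whether optimal sensors really coincide, how many distinct locations they use, and which feature of the problem is responsible. We study these questions for the heat equation in a box.

**1.1. Related Work.** Our starting point is the work of Daon [3], who exhibits clusterization numerically for the one-dimensional heat equation. He then analyzes a relaxed linear Gaussian model, in which a measurement may be any unit vector of a Hilbert space. In that model repeated measurements can be optimal, and he leaves open what makes them strictly better than the alternatives. He also argues, through a limit of vanishing noise, that correlated model error prevents clusterization. A later version of that paper presents clusterization as a reason to avoid linearized models with Gaussian priors. Practical remedies are discussed in [5, 15].

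For models with finitely many parameters, Carathéodory's theorem gives an optimal design *measure* with few atoms [5]. For univariate polynomial regression, exact designs with many observations are known to use the atoms of that measure [7]. These results do not cover infinitely many parameters. Moreover, the existence of one sparse optimal measure does not force the optimal $m$-point designs to be sparse.

Analyticity has long been used to prove that optimizers are discrete, notably in information theory [14]. Polyanskiy and Wu [13] counted complex zeros to bound the support of the nonparametric maximum likelihood estimator in one dimension. Related zero counts force collisions of particles in one-dimensional kernel quantization [11].

The work closest to ours in method is that of Han, Shen and Wu [9], who treat the likelihood problem in all dimensions. They count critical points by bounding a gradient from below on the boundary of a large complex domain, after splitting it into a dominant term and a smoother remainder. Our count has the same outline. Their lower bound comes from the randomness of the sample and holds with high probability. A design problem has no sample, and our main task is to prove a deterministic lower bound.

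**1.2. Contribution.** Under the assumptions listed in section 1.3, we determine the number of clusters up to constant factors, uniformly in the number of sensors and the noise level (Theorem 1.1). For many sensors, it is of the order of the number of modes that rise above the noise. To our knowledge this is the first such count for an infinite-dimensional inverse problem with point sensors in two or three space dimensions.

The theorem also tests three possible explanations of clusterization.

- *Linearity and Gaussianity are not necessary.* We use the exact information gain, allow non-Gaussian priors, and allow an unknown diffusivity.
- *Independent errors are not necessary.* At any fixed positive noise level, clusters survive model error of any amplitude, provided it is as smooth as required in (A3) below.
- *Fast spectral decay is not sufficient.* With periodic boundary conditions the spectrum decays in the same way, yet the linear Gaussian problem has optimal designs only with order $m$ distinct locations (Theorem 1.2).

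The mechanism is as follows. Sensors sit at critical points of the expected posterior variance. Far from the real domain, the analytic continuation of this function is dominated by the *prior* variance, because no design learns much about high frequencies. The Dirichlet boundary makes the continued prior variance grow rapidly, and it then fixes the number of complex critical points for all designs at once. On a torus the prior variance is constant and this mechanism is absent.

**1.3. The Heat Equation in a Box.** Let $\Omega=(0,\pi)^d$ and $\Delta=\sum_{i=1}^d c_i\partial_i^2$ with $c_i>0$. After rescaling the axes, this is the Laplacian of an arbitrary rectangular box. The Dirichlet eigenfunctions and eigenvalues of $-\Delta$ are

$$\varphi_k(z)=\prod_{i=1}^d\sin(k_iz_i),\qquad \lambda_k=\sum_{i=1}^d c_ik_i^2,\qquad k\in\{1,2,\dots\}^d .$$

We observe the solution of $u_t=\kappa\Delta u$, $u|_{\partial\Omega}=0$, at a time $T>0$. We make the following assumptions, in which all the random variables $\xi_k,\xi_k',\kappa$ are independent.

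**(A1)** The initial condition is $u_0=\sum_k\gamma_k^{1/2}\xi_k\varphi_k$, where $\gamma_k=(\nu+\lambda_k)^{-s}$, $s>0$ and $\nu\ge0$. The $\xi_k$ have mean zero, variance one and uniformly bounded fourth moments.

**(A2)** The diffusivity $\kappa$ is either a known constant $\kappa_0>0$, or has a continuous positive prior density on an interval $[\kappa_0,\kappa_1]\subset(0,\infty)$. We put $\tau=2\kappa_0T$ and $\tau_i=c_i\tau$.

**(A3)** The model error is $\varepsilon=\sum_k\mu_k^{1/2}\xi'_k\varphi_k$, with $\xi_k'$ standard Gaussian and $0\le\mu_k\le C_0e^{-\tau\lambda_k}$ for some $C_0$. The case $\varepsilon=0$ is allowed.

**(A4)** Either $d\le3$, or no $\tau_i$ lies in the countable set $\mathcal E$ defined in Lemma B.1.

For small $s$, the initial condition is a distribution. The state at time $T$ is always the smooth field

$$u=\sum_kA_k\xi_k\varphi_k,\qquad A_k=\gamma_k^{1/2}e^{-\kappa T\lambda_k}.$$

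A design is a tuple $X=(x_1,\dots,x_m)\in\overline\Omega^{\,m}$, and its data are

$$Y_j=u(x_j)+\varepsilon(x_j)+\sigma Z_j,\qquad j=1,\dots,m,$$

with $\sigma>0$ and independent standard Gaussian $Z_j$. Let $\Psi(X)$ be the expected KL divergence between the posterior and the prior of $(u_0,\kappa)$. A design is *D-optimal* if it maximizes $\Psi$. It is *stationary* if $\nabla_{x_j}\Psi(X)=0$ whenever $x_j\in\Omega$. In particular, every local maximizer is stationary. Sensors on $\partial\Omega$ record only noise, and we write $N(X)$ for the number of distinct points of $X$ in $\Omega$.

**Theorem 1.1.** *Assume (A1)–(A4) and let $L=\log(2+m/\sigma^2)$. There are constants $c,C>0$, independent of $m$ and $\sigma$, such that:*

*(a) Every stationary design satisfies $N(X)\le CL^{d/2}$.*

*(b) D-optimal designs exist, and each of them has all its sensors in $\Omega$.*

*(c) If $\varepsilon=0$ and the differential entropies of the $\xi_k$ are uniformly bounded below, then every D-optimal design satisfies*

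$$c\,\min\{m,L^{d/2}\}\le N(X)\le C\min\{m,L^{d/2}\}.$$

Part (c) covers, for instance, Gaussian, Laplace and uniform coefficients. In a rectangle, at a fixed noise level, $m$ optimal sensors then coincide exactly at about $\log m$ points. Up to the normalization of the prior, the example in [3] is the Gaussian case with $d=s=c_1=\kappa=1$, $\nu=0$ and $\varepsilon=0$.

**Theorem 1.2.** *Replace $\Omega$ by the torus $(\mathbb R/2\pi\mathbb Z)^d$. Let the prior be Gaussian with covariance $(\nu-\Delta)^{-s}$, where $\nu,s>0$. Let $\kappa$ be known, let $\varepsilon=0$, and fix $T,\sigma>0$. Then there is $c>0$ such that, for every $m$, every D-optimal design satisfies $N(X)\ge cm$.*

**1.4. Remarks to the Reader.** Section 3 reduces the design problem to a count of critical points. Section 4 carries out the count and also derives the upper bound for A-optimal designs in the linear Gaussian case. Section 5 treats the torus and can be read on its own. The hardest step is Proposition 4.1, which is proved in Appendix B.

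## 2. Preliminaries and Notation

We write $M=m/\sigma^2$. Unsubscripted constants $c,C$ are positive, may change from line to line, and may depend on the model. They do not depend on $m$ or $X$, nor on $\sigma$ outside section 5. The imaginary unit is $\mathrm i$.

**2.1. The Prior Variance.** Define

$$\vartheta(t,z)=\sum_{k\in\mathbb Z}e^{-tk^2+2\mathrm ikz},\qquad \theta(t,z)=\sum_{k\ge1}e^{-tk^2}\sin^2kz=\tfrac14\big(\vartheta(t,0)-\vartheta(t,z)\big).$$

Jacobi's product formula [16, Chapter 21] can be written as

$$\vartheta(t,z)=\vartheta(t,0)\prod_{j\ge1}\Big(1-\frac{\sin^2z}{q_j(t)}\Big),\qquad q_j(t)=\cosh^2\big((j-\tfrac12)t\big).\tag{2.1}$$

In particular, for $t>0$ the zeros of $\vartheta(t,\cdot)$ are simple and not real.

The prior variance of the state is $K=\mathbb E\,u^2=\sum_k\mathbb E[A_k^2]\varphi_k^2$. It is an entire function, and it has the form

$$K(z)=\int_0^\infty\prod_{i=1}^d\theta(\tau_i+c_it,z_i)\;t^{\alpha-1}g(t)\,dt,\tag{2.2}$$

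where $\alpha>0$, the function $g\ge0$ is bounded, and $g(t)\to g_0>0$ as $t\downarrow0$.

To see this, use $\gamma_k=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-(\nu+\lambda_k)t}dt$. For known $\kappa$ we obtain (2.2) with $\alpha=s$ and $g(t)=e^{-\nu t}/\Gamma(s)$. For unknown $\kappa$ we convolve this weight with the density $\pi_0$ of $2T(\kappa-\kappa_0)$. This gives $\alpha=s+1$ and

$$g(t)=\Gamma(s)^{-1}\int_0^1(1-r)^{s-1}e^{-\nu t(1-r)}\pi_0(tr)\,dr .$$

**2.2. D-Optimal Design and Mutual Information.** Let $I$ denote mutual information and $h$ differential entropy. We use their elementary properties [4] freely. For a random field $f$, put $Y_f=(f(x_j)+\sigma Z_j)_{j\le m}$. The data depend on $(u_0,\kappa)$ only through $u$, so the chain rule gives

$$\Psi(X)=I(u;Y_{u+\varepsilon})=I(u+\varepsilon;Y_{u+\varepsilon})-I(\varepsilon;Y_\varepsilon).\tag{2.3}$$

**2.3. Zeros of Holomorphic Maps.** We use two classical theorems.

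*Rouché's theorem* [10]. Let $U\subset\mathbb C^d$ be bounded and open, and let $F_1,F_2$ be holomorphic maps from a neighborhood of $\overline U$ to $\mathbb C^d$. Suppose $|F_1-F_2|<|F_2|$ on $\partial U$. Then both maps have finitely many zeros in $U$, and the two numbers are equal when counted with multiplicity.

*Bézout's inequality* [6, section 12.3]. A polynomial map $\mathbb C^d\to\mathbb C^d$ with components of degree at most $D$ has at most $D^d$ isolated zeros, counted with multiplicity.

## 3. The Optimization Problem for Point Sensors

**3.1. The Objective and its Gradient.** For a fixed design, the expected posterior variance of a field $f$ is

$$v_f(x)=\mathbb E\big(f(x)-\mathbb E[f(x)\mid Y_f]\big)^2 .$$

The next lemma is a form of the relation between mutual information and estimation error found in [8, 12].

**Lemma 3.1** (Proved in Appendix A). *Let $f$ be independent of $Z$, with $\mathbb E\|f\|_{C^1(\overline\Omega)}^2<\infty$. Then $I(f;Y_f)$ is continuous in $X$, and for $x_j\in\Omega$,*

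$$\nabla_{x_j}I(f;Y_f)=\frac1{2\sigma^2}(\nabla v_f)(x_j).$$

*On the right, $v_f$ is differentiated with the design held fixed.*

**3.2. Necessary Conditions for Optimal Design.** Define

$$S_X=v_{u+\varepsilon}-v_\varepsilon .$$

By (2.3) and Lemma 3.1, a stationary design satisfies

$$\nabla S_X(x_j)=0\quad\text{whenever }x_j\in\Omega.\tag{3.1}$$

For a non-Gaussian prior there is in general no formula for $S_X$. We need only the fact that its high frequencies are close to those of $K$.

**Lemma 3.2** (Proved in Appendix A). *Let $\xi$, $R$ and $Z$ be independent, where $\xi$ is centered with variance one and $R$ is any random element. Let $W=A(R)\xi$ with $|A|\le\bar A$. Let $Y=W\phi+F(R)+\sigma Z$, where $\phi\in[-1,1]^m$ is deterministic and $F$ is measurable. Then*

$$\mathbb E\big(\mathbb E[W\mid Y]\big)^2\le(2M\,\mathbb E\xi^4)^{1/2}\bar A^3 .$$

**Corollary 3.3.** *Under (A1)–(A3), every design satisfies*

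$$S_X=K+\sum_{k,l}Q_{kl}\varphi_k\varphi_l,\qquad |Q_{kl}|\le CM^{1/2}e^{-\frac34\tau(\lambda_k+\lambda_l)}.$$

*Proof.* Write $\mathbb E[u+\varepsilon\mid Y_{u+\varepsilon}]=\sum\hat f_k\varphi_k$ and $\mathbb E[\varepsilon\mid Y_\varepsilon]=\sum\hat\varepsilon_k\varphi_k$. The prior variance of $\varepsilon$ cancels in $S_X$, so the expansion holds with $Q_{kl}=\mathbb E\hat\varepsilon_k\hat\varepsilon_l-\mathbb E\hat f_k\hat f_l$.

Apply Lemma 3.2 to the $k$th coefficient of $u$ and to that of $\varepsilon$, letting $R$ collect $\kappa$ and the remaining variables $\xi_l,\xi_l'$. We may take $\bar A=Ce^{-\tau\lambda_k/2}$. Hence $\mathbb E\hat f_k^2$ and $\mathbb E\hat\varepsilon_k^2$ are at most $CM^{1/2}e^{-\frac32\tau\lambda_k}$. The Cauchy–Schwarz inequality finishes the proof. $\square$

## 4. Analysis of Optimal Designs — Dirichlet Boundary

**4.1. Counting Critical Points.** We first divide out the zeros of the gradient that the boundary condition forces. For a rapidly convergent series $F$ in the products $\varphi_k\varphi_l$, let

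$$D_iF=\frac{\partial_iF}{\sin z_i\prod_{j\ne i}\sin^2z_j},\qquad \mathcal DF=(D_1F,\dots,D_dF).$$

The quotient $\sin kz/\sin z$ is a polynomial of degree $k-1$ in $\cos z$. Therefore $\tilde F=F/\prod_j\sin^2z_j$ is an entire function of $w=(\cos z_1,\dots,\cos z_d)$, and so is

$$D_iF=2w_i\tilde F-(1-w_i^2)\,\partial_{w_i}\tilde F.\tag{4.1}$$

In $\Omega$, the zeros of $\mathcal DF$ are exactly the critical points of $F$.

For $z\in\mathbb C^d$ write $y=\operatorname{Im}z$. For a positive integer $n$, put

$$H(z)=\sum_i\frac{y_i^2}{\tau_i},\qquad \Lambda_n=\Big\{z:\ \max_i\frac{|y_i|}{\tau_i}=n\Big\}.$$

On $\Lambda_n$ we have $H\ge\tau_*n^2$, where $\tau_*=\min_i\tau_i$.

**Proposition 4.1** (Proved in Appendix B). *Let $K$ be any function of the form (2.2), and assume (A4). For all sufficiently large $n$,*

$$|\mathcal DK(z)|\ge e^{H(z)-n^{3/2}}\qquad\text{for every }z\in\Lambda_n .$$

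The difficulty is that $K$ behaves to leading order like a product of $d$ functions of one variable. The gradient of such a product vanishes wherever two factors vanish, and for $d\ge3$ such points lie on every $\Lambda_n$. The proof shows that the integration over $t$ in (2.2), which comes from the prior, removes these singularities.

**Theorem 4.2.** *Let $K$ be of the form (2.2), and assume (A4). Let*

$$S=K+\sum_{k,l}Q_{kl}\varphi_k\varphi_l,\qquad|Q_{kl}|\le Be^{-\frac34\tau(\lambda_k+\lambda_l)}.$$

*Then $S$ has at most $C(\log(2+B))^{d/2}$ critical points in $\Omega$, where $C$ does not depend on $B$ or $Q$.*

*Proof.* For one variable, $|\cos kz|\le e^{k|y|}$ and $|\sin kz/\sin z|\le ke^{k|y|}$. Hence

$$|D_i(\varphi_k\varphi_l)|\le2b_kb_l,\qquad b_k=\prod_jk_je^{k_j|y_j|}.$$

Completing the square in each coordinate gives $\sum_ke^{-\frac34\tau\lambda_k}b_k\le Cn^de^{H/3}$ on $\Lambda_n$. Thus, on $\Lambda_n$,

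$$|\mathcal D(S-K)|\le CBn^{2d}e^{2H/3}\le CBe^{H-\tau_*n^2/4}.\tag{4.2}$$

By (2.2), the coefficient of $\varphi_k^2$ in $K$ is at most $Ce^{-\tau\lambda_k}$. Let $K^{(n)}$ be the part of this series with $\max_ik_i\le2n$. Since $|y_i|/\tau_i\le n$ on $\Lambda_n$,

$$|\mathcal D(K-K^{(n)})|\le Ce^{H}\sum_{\max k_i>2n}\ \prod_ik_i^2e^{-\tau_i(k_i-|y_i|/\tau_i)^2}\le Ce^{H-\tau_*n^2/4}.\tag{4.3}$$

Take $n=\lceil C_1\sqrt{\log(2+B)}\rceil$ with $C_1$ large. Then Proposition 4.1, (4.2) and (4.3) give

$$|\mathcal DS-\mathcal DK^{(n)}|<|\mathcal DK^{(n)}|\quad\text{on }\Lambda_n .$$

The map $z\mapsto w$ sends $\{|y_i|<\tau_in\text{ for all }i\}$ onto a product $U$ of open ellipses, and sends $\Lambda_n$ onto $\partial U$. By Rouché's theorem, $\mathcal DS$ and $\mathcal DK^{(n)}$ have the same finite number of zeros in $U$.

By (4.1), the components of $\mathcal DK^{(n)}$ are polynomials in $w$ of degree at most $4dn$. Bézout's inequality bounds the number of zeros by $(4dn)^d$. Since $z\mapsto w$ is injective on $\Omega$ and maps it into $U$, the theorem follows. $\square$

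**4.2. Sensor Clusterization.** We now prove Theorem 1.1.

*Proof of (a).* By Corollary 3.3, Theorem 4.2 applies to $S_X$ with $B=CM^{1/2}$. So for every design, stationary or not, $S_X$ has at most $CL^{d/2}$ critical points in $\Omega$. Now use (3.1). $\square$

*Proof of (b).* A maximizer exists because $\Psi$ is continuous. Suppose that $X$ is D-optimal and $x_m\in\partial\Omega$. Let $X'$ be the design without $x_m$, and let $Y'$ be its data. Then $\Psi(X)=\Psi(X')$.

Moving the last sensor to $x\in\Omega$ produces a reading $Y_x$ and increases $\Psi$ by $I(u;Y_x\mid Y')$. By optimality this is zero for every $x$. Thus $Y_x$ and $u$ are conditionally independent given $Y'$, and

$$\mathbb E[u(x)+\varepsilon(x)\mid Y']=\mathbb E[u(x)+\varepsilon(x)\mid u,Y'].$$

The mean square errors of these two estimators are $v_{u+\varepsilon}(x)$ and $v_\varepsilon(x)$, computed for $X'$. Hence $S_{X'}\equiv0$. This is impossible, because $S_{X'}$ has finitely many critical points in $\Omega$. (If $m=1$, then $S_{X'}=K$ and the same applies.) $\square$

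*Proof of (c).* The upper bound follows from (a) and $N(X)\le m$. For the lower bound we compare two estimates of $\Psi$.

The covariance matrix of $(u(x_j))_j$ has rank at most $N(X)$ and trace at most $Cm$. Gaussian vectors maximize entropy for a given covariance, so

$$\Psi(X)\le\tfrac12N(X)\log(1+CM)\le C\,N(X)\,L.\tag{4.4}$$

Next let $n\ge1$ satisfy $n^d\le m$. Place $\lfloor m/n^d\rfloor$ sensors at each point $\pi l/(n+1)$, $l\in\{1,\dots,n\}^d$. Place the remaining sensors anywhere and ignore their readings. On this grid the functions $\varphi_k$, $k\in\{1,\dots,n\}^d$, are orthogonal with squared norm $((n+1)/2)^d$.

Condition on $\kappa$ and on all other coefficients. The data then provide observations of these $n^d$ variables $\xi_k$, with independent Gaussian errors of variance at most

$$2^{d+1}/(MA_k^2)\le e^{Cn^2}/M .$$

An observation of $\xi_k$ with error variance $v$ carries information at least $h(\xi_k)-\frac12\log(2\pi ev)$. By the chain rule, $\Psi$ is at least the conditional information just described. So, for some $C_2\ge1$,

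$$\max\Psi\ge n^d\big(\tfrac12\log M-C_2n^2\big).$$

If $\log M\ge4C_2$, take $n=\lfloor\min\{m^{1/d},(\log M/(4C_2))^{1/2}\}\rfloor$. Then $\max\Psi\ge cn^dL$, and (4.4) gives $N(X)\ge cn^d\ge c\min\{m,L^{d/2}\}$ for every D-optimal $X$. If $\log M<4C_2$, then $L$ is bounded and $N(X)\ge1$ suffices. $\square$

**4.3. A-Optimal Designs.** Theorem 4.2 is not tied to the information gain. An A-optimal design minimizes the trace of the posterior covariance of $u_0$ [1].

**Corollary 4.3.** *Assume (A1), (A2) and (A4), with Gaussian $\xi_k$, known $\kappa$, $\varepsilon=0$ and $s>d/2$. Every stationary design for the A-optimality criterion satisfies $N(X)\le CL^{d/2}$.*

*Proof.* Let $a(x)=(A_k\varphi_k(x))_k$ and $\Gamma_{\rm pr}=\operatorname{diag}(\gamma_k)$. The posterior covariance of $(\xi_k)$ is

$$\Sigma=\Big(I+\sigma^{-2}\sum_ja(x_j)a(x_j)^t\Big)^{-1},$$

and the criterion is a constant multiple of $\operatorname{tr}\Gamma_{\rm pr}\Sigma$. The gradient of this trace in $x_j$ is $-\sigma^{-2}\nabla S(x_j)$, where $S(x)=a(x)^t\Sigma\Gamma_{\rm pr}\Sigma\,a(x)$.

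Write $\Sigma=I-P$, so that $P$ is the covariance of the posterior mean. Then $|P_{kl}|\le\beta_k\beta_l$, where $\beta_k^2=P_{kk}\le\min\{1,CM^{1/2}A_k\}$ by Lemma 3.2. Since $\sum\gamma_k<\infty$, the entries of $\Sigma\Gamma_{\rm pr}\Sigma-\Gamma_{\rm pr}$ are bounded by $C\beta_k\beta_l$.

The function $a^t\Gamma_{\rm pr}a$ has the form (2.2), with $2s$ in place of $s$. The coefficients of $S-a^t\Gamma_{\rm pr}a$ are bounded by $CM^{1/2}(A_kA_l)^{3/2}$. Theorem 4.2 therefore applies with $B=CM^{1/2}$. $\square$

## 5. Analysis of Optimal Designs — Periodic Boundary

*Proof of Theorem 1.2.* The covariance of $u$ is now $\sum_{k\in\mathbb Z^d}A_k^2e^{\mathrm ik\cdot(x-x')}$, where a normalizing constant is absorbed into $A_k$. We have $ce^{-C|k|^2}\le A_k^2\le Ce^{-c|k|^2}$. Put

$$J_{kl}=\frac1m\sum_je^{\mathrm i(k-l)\cdot x_j},\qquad \beta_k^2=\frac{MA_k^2}{1+MA_k^2},\qquad E_{kl}=\beta_k\beta_l(J_{kl}-\delta_{kl}).$$

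With $A=\operatorname{diag}(A_k)$, the Gaussian formula for the information gain [1] gives

$$2\Psi(X)=\log\det(I+MAJA)=\log\det(I+MA^2)+\log\det(I+E).$$

The operator $E$ is self-adjoint and trace-class, with $\operatorname{tr}E=0$ and $I+E>0$. A D-optimal design therefore minimizes

$$\ell(X)=\sum_r\big(e_r-\log(1+e_r)\big),$$

where $e_r$ are the eigenvalues of $E$. Every term of this sum is nonnegative.

We first bound $\ell$ from below in terms of $N=N(X)$. Let $n=\lfloor N^{1/d}\rfloor$. The submatrix of $J$ indexed by $\{0,\dots,n\}^d$ has more than $N$ rows and rank at most $N$, so it has a unit null vector $a$. The vector $f=(a_k/\beta_k)$ satisfies $\langle Ef,f\rangle=-1$. Since $M\ge\sigma^{-2}$, it also satisfies $|f|^2\le e^{Cn^2}$. Thus $E$ has an eigenvalue at most $-e^{-Cn^2}$. Using $t-\log(1+t)\ge t^2/2$ on $(-1,0]$, we obtain

$$\ell(X)\ge e^{-CN(X)^{2/d}}.\tag{5.1}$$

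Now let $n=\lfloor m^{1/d}\rfloor$, and consider the lattice design

$$x^\circ_j=\frac{2\pi j}{m}(1,n,\dots,n^{d-1}),\qquad j=1,\dots,m.$$

If $q\in\mathbb Z^d$ and $0<|q|_\infty<n$, then $\sum_iq_in^{i-1}$ is nonzero and has modulus less than $m$. Hence $E_{kl}=0$ unless $|k-l|_\infty\ge n$, which forces $|k|_\infty\ge n/2$ or $|l|_\infty\ge n/2$. Since $\beta_k^2\le MA_k^2$, it follows that

$$\sum_re_r^2=\sum_{k,l}|E_{kl}|^2\le Cm^2e^{-cn^2}.$$

We have $t-\log(1+t)\le t^2$ for $|t|\le\frac12$. So $\ell(X^\circ)\le e^{-cm^{2/d}}$ for large $m$.

Comparing with (5.1), every D-optimal design has $N(X)\ge cm$ for large $m$. Decreasing $c$ covers the remaining values of $m$. $\square$

## 6. Conclusion

Under the assumptions of Theorem 1.1(c), the optimal sensors in a box collapse onto order $(\log m)^{d/2}$ points at a fixed noise level. This gives an answer, for this model, to the question in [3] of why clustered designs are strictly better. A design with more than $CL^{d/2}$ distinct interior locations is not even stationary, so an arbitrarily small displacement of one sensor improves it. The comparison with the torus shows that the boundary condition is essential.

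We have not determined the leading constant or the positions of the clusters. We do not know whether the exceptional times in dimensions $d\ge4$ are really exceptional. Our proof uses the product structure of the box and the smoothness of the model error, and it says nothing about other domains or rougher errors.

## Appendix A. General Lemmas on Gaussian Observations

*Proof of Lemma 3.1.* By scaling, assume $\sigma=1$. Let $V\in\mathbb R^m$ be square integrable and independent of $Z$, and let $p$ be the density of $V+Z$. Then $I(V;V+Z)=h(V+Z)-h(Z)$. Differentiating the Gaussian convolution gives

$$s_V:=-(\nabla\log p)(V+Z)=\mathbb E[Z\mid V+Z]=V+Z-\mathbb E[V\mid V+Z].$$

In particular $\mathbb E|s_V|^2\le m$. The Hessian of $-\log p$ is the identity minus a conditional covariance matrix, so it is at most the identity.

Let $V'$ be another such vector. Gibbs' inequality and Taylor's formula give

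$$h(V'+Z)\le-\mathbb E\log p(V'+Z)\le h(V+Z)+\mathbb E[s_V\cdot(V'-V)]+\tfrac12\mathbb E|V'-V|^2 .$$

Interchanging $V$ and $V'$ gives

$$h(V'+Z)\ge h(V+Z)+\mathbb E[s_{V'}\cdot(V'-V)]-\tfrac12\mathbb E|V'-V|^2 .$$

These two inequalities prove continuity.

If $V'\to V$ in $L^2$, the density of $V'+Z$ and its gradient converge uniformly to $p$ and $\nabla p$. Since $p>0$, we get $s_{V'}\to s_V$ in probability. The $s_{V'}$ are bounded in $L^2$, so they also converge weakly in $L^2$. Consequently, if $(V_t-V)/t\to\dot V$ in $L^2$, then

$$\frac d{dt}\Big|_{t=0}h(V_t+Z)=\mathbb E[s_V\cdot\dot V].$$

Take $V=(f(x_j))_j$ and move $x_j$ in a fixed direction, with directional derivative $\partial$. Write $\hat f=\mathbb E[f\mid Y_f]$. Since $Z$ is independent of $f$, the derivative equals $\mathbb E[(f-\hat f)(x_j)\,\partial f(x_j)]$. The residual $f-\hat f$ is orthogonal to functions of $Y_f$, so we may replace $\partial f$ by $\partial(f-\hat f)$. The result is $\frac12\partial v_f(x_j)$. $\square$

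*Proof of Lemma 3.2.* Let $P$ be the joint law of $\xi$ and $(R,Y)$, and let $P'$ be the product of these two marginals. Given $R$, the data form a Gaussian channel for $\xi$. Therefore

$$D_{KL}(P\|P')=I(\xi;Y\mid R)\le\tfrac12\log(1+M\bar A^2)\le\tfrac12M\bar A^2 .$$

Let $\hat W(Y)=\mathbb E[W\mid Y]$ and $f=\xi A(R)\hat W(Y)$. Then $\mathbb E_Pf=\mathbb E\hat W^2$ and $\mathbb E_{P'}f=0$. By the Cauchy–Schwarz and Jensen inequalities, both $\mathbb E_Pf^2$ and $\mathbb E_{P'}f^2$ are at most $\bar A^4\,\mathbb E\xi^4$.

The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ is at most $D_{KL}(P\|P')$. Hence

$$\mathbb E\hat W^2=\int f\,(dP-dP')\le D_{KL}(P\|P')^{1/2}\big(2\mathbb E_Pf^2+2\mathbb E_{P'}f^2\big)^{1/2}\le(2M\,\mathbb E\xi^4)^{1/2}\bar A^3.\qquad\square$$

## Appendix B. Lemmas on the Prior Variance

The first lemma describes the zeros of one factor in (2.2). The second concerns the polynomials that arise when several factors vanish together.

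**Lemma B.1** (Zeros of $\theta$). *Let $t_0>0$, $z_0\notin\pi\mathbb Z$ and $\theta(t_0,z_0)=0$. Let $a$ be the order of vanishing of $\theta(\cdot,z_0)$ at $t_0$, and $b$ that of $\theta(t_0,\cdot)$ at $z_0$. Then $a$ and $b$ are finite and $\min\{a,b\}=1$. The set $\mathcal E$ of $t_0$ for which $a\ge2$ at some such $z_0$ is countable.*

*Proof.* The function $\theta(t_0,\cdot)$ is not identically zero, and $e^t\theta(t,z_0)\to\sin^2z_0\ne0$ as $t\to\infty$. So both orders are finite.

Let $F(t,v)=\prod_j(1-v/q_j(t))$ and $v=\sin^2z_0\neq0$. By (2.1), $\theta(t,z)=\frac14\vartheta(t,0)(1-F(t,\sin^2z))$, so $F(t_0,v)=1$. Since $F(t_0,1)<1$, we have $v\ne1$, and $\sin^2z$ has nonzero derivative at $z_0$. Logarithmic differentiation now gives

$$b\ge2\iff\sum_j\frac1{q_j-v}=0,\qquad a\ge2\iff\sum_j\frac{e_j}{q_j-v}=0 .$$

Here $e_j=q_j'/q_j=(2j-1)\tanh((j-\frac12)t_0)$ is positive and strictly increasing in $j$.

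The second sum has nonzero imaginary part for nonreal $v$, and it is positive for $v<q_1$. On each interval $(q_l,q_{l+1})$ it increases from $-\infty$ to $\infty$ with positive derivative. So its roots are one simple root $v_l(t_0)$ in each such interval, and $v_l$ is real analytic on $(0,\infty)$. At this root,

$$e_l\sum_j\frac1{q_j-v_l}=-\sum_j\frac{e_j-e_l}{q_j-v_l}<0,$$

because every term of the last sum with $j\ne l$ is positive. Thus $\partial_vF(t,v_l(t))\ne0$ for all $t$. In particular, $a\ge2$ implies $b=1$.

The set $\mathcal E$ is contained in the union of the zero sets of the analytic functions $F(t,v_l(t))-1$. Suppose one of these vanishes identically. Since $\partial_tF=0$ and $\partial_vF\ne0$ along $v_l$, differentiation gives $v_l'\equiv0$. This contradicts $v_l(t)>q_l(t)\to\infty$. So each zero set is countable. $\square$

**Lemma B.2** (No singular zeros). *Let $G$ have the Gamma density $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$. Let*

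$$\Phi(\omega)=\mathbb E\prod_{i=1}^{q}\big((r_i+\omega_i)^{b_i}-G^{a_i}\big),$$

*where $q\ge0$, $r_i\in\mathbb C$, and $a_i,b_i$ are positive integers with $\min\{a_i,b_i\}=1$. Suppose $q\le2$, or all $a_i=1$. Then $\Phi(0)$ and $\nabla\Phi(0)$ do not both vanish.*

*Proof.* A factor with $b_i\ge2$ and $r_i=0$ equals $-G$ at $\omega_i=0$. We fix $\omega_i=0$ and absorb this factor into the density. This replaces $\alpha$ by $\alpha+1$ and multiplies $\Phi$ by a nonzero constant. In each remaining factor, $w_i=(r_i+\omega_i)^{b_i}$ is a local coordinate. It therefore suffices to show that

$$P(w)=\mathbb E\prod_{i=1}^q(w_i-G^{a_i})$$

and $\nabla P$ have no common zero.

This is clear for $q\le1$. For $q=2$,

$$P=(w_1-\mathbb EG^{a_1})(w_2-\mathbb EG^{a_2})+\operatorname{Cov}(G^{a_1},G^{a_2}).$$

At the only critical point, $P$ equals the covariance, which is positive.

Now let all $a_i=1$, and suppose $P(w)=0$ and $\nabla P(w)=0$. Put $Q(t)=\prod_i(t-w_i)$. Factor $Q=RS$, where $S$ is monic of degree $n$ and has each distinct $w_i$ as a simple root. Our supposition says that $\mathbb E[R(G)f(G)]=0$ for $f=S$ and for each $f=S/(t-w_i)$. These polynomials span all polynomials of degree at most $n$.

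We extend this to all degrees by the integration by parts familiar from semiclassical orthogonal polynomials. Every polynomial $p$ satisfies $\mathbb E[Gp'(G)+(\alpha-G)p(G)]=0$. For $p=t^jQ$ with $j\ge0$, this reads $\mathbb E[R(G)f_j(G)]=0$, where

$$f_j=t^{j+1}\,\frac{SQ'}{Q}+(j+\alpha-t)\,t^jS .$$

The quotient $SQ'/Q$ is a polynomial of degree $n-1$, so $f_j$ is a polynomial of degree exactly $n+j+1$. By induction, $\mathbb E[R(G)f(G)]=0$ for every polynomial $f$. Taking for $f$ the polynomial with the conjugate coefficients of $R$ gives $\mathbb E|R(G)|^2=0$. This is impossible. $\square$

*Proof of Proposition 4.1.* Suppose there are integers $n\to\infty$ and points $z=z^{(n)}\in\Lambda_n$ with

$$|\mathcal DK(z)|<e^{H(z)-n^{3/2}}.\tag{B.1}$$

We will rescale $K$ near $z$ and obtain a limit with nonzero gradient. We pass to subsequences freely, and constants may depend on the subsequence.

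*Step 1: Normalization.* The modulus $|\mathcal DK|$ is even and $\pi$-periodic in each variable. After relabeling the coordinates, we may assume

$$z_i=\zeta_i+\mathrm i\tau_in_i,\qquad 0\le\operatorname{Re}\zeta_i\le\pi,\qquad|\operatorname{Im}\zeta_i|\le\tau_i/2,$$

where $0\le n_i\le n$ are integers, $n_1=n$, and $\zeta_1$ is real. Put $\eta=(\sum_ic_in_i^2)^{-1}$, which is of order $n^{-2}$. We may assume that $\zeta_i\to\zeta_i^*$ and $c_i\eta n_i^2\to\chi_i$. Note that $\chi_1>0$.

We may also assume that each $n_i$ is either constant or tends to infinity. We call the coordinate *near* in the first case and *far* in the second. Let $\mathcal J$ be the set of near coordinates for which $z_i$ tends to a point of $\pi\mathbb Z$.

Define $\theta_i(t,z)=\theta(\tau_i+c_it,z)$ for $i\notin\mathcal J$. For $i\in\mathcal J$, let $\theta_i$ be the same function divided by $\sin^2z$. Then

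$$K^\flat:=\frac{K}{\prod_{i\in\mathcal J}\sin^2z_i}=\int_0^\infty\prod_i\theta_i(t,z_i)\,t^{\alpha-1}g(t)\,dt$$

is entire.

*Step 2: One coordinate.* We claim that there are complex numbers $\rho_i$ and $\Xi_i$, depending on $n$, with

$$\rho_i\to0,\qquad n_i\rho_i\to\psi_i\in\mathbb C,\qquad|\Xi_i|\ge n^{-C}e^{y_i^2/\tau_i},\tag{B.2}$$

such that, uniformly for $|\omega|\le1$ and $0\le G\le n^{1/2}$,

$$\frac{\theta_i(\eta G,z_i+\rho_i\omega)}{\Xi_i}=e^{-c_i\eta n_i^2G-2\mathrm in_i\rho_i\omega}\Big(p_i(\omega,G)+o(1)(1+G)^C\Big).\tag{B.3}$$

Here either $p_i=1$, or $p_i=(r_i+\omega)^{b_i}-G^{a_i}$ with $\min\{a_i,b_i\}=1$. Moreover:

- $a_i=1$ unless $\tau_i\in\mathcal E$;
- $p_1=1$ and $\psi_1\ne0$;
- $p_i=1$ and $\psi_i=0$ for $i\in\mathcal J$.

For a near coordinate, put $\delta=c_i\eta$ and $f_n(t,\zeta)=f(t,\zeta)=\theta_i(t/c_i,\zeta+\mathrm i\tau_in_i)$. Then

$$\theta_i(\eta G,\zeta+\mathrm i\tau_in_i)=f_n(\delta G,\zeta).$$

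The exponential in (B.3) is $1+o(1)$ for such a coordinate, provided $\rho_i\to0$.

For a far coordinate, put $\delta=c_i\eta n_i$. Shifting the summation index in $\vartheta$ by $n_i$ gives

$$\theta_i(\eta G,\zeta+\mathrm i\tau_in_i)=-\tfrac14e^{\tau_in_i^2-2\mathrm in_i\zeta-c_i\eta n_i^2G}\,f_n(\delta G,\zeta),\tag{B.4}$$

where

$$f_n(t,\zeta)=\vartheta(\tau_i+t/n_i,\ \zeta-\mathrm it)-e^{-\tau_in_i^2+n_it+2\mathrm in_i\zeta}\,\vartheta(\tau_i+t/n_i,0).$$

These functions converge locally uniformly to $f(t,\zeta)=\vartheta(\tau_i,\zeta-\mathrm it)$.

In both cases, $f_n\to f$ uniformly on a complex neighborhood of $(0,\zeta_i^*)$. Also $cn^{-2}\le\delta\le C/n$, so $\delta G\to0$ uniformly in our range of $G$.

Suppose first that $f(0,\zeta_i^*)\ne0$. Take $\rho_i=\delta$, $p_i=1$ and $\Xi_i'=f(0,\zeta_i^*)$, so that $f_n(\delta G,\zeta_i+\rho_i\omega)/\Xi_i'\to1$. This case includes $i=1$, because $\vartheta(\tau_1,\cdot)$ has no real zeros, and there $\psi_1=\chi_1>0$. It also includes $i\in\mathcal J$, where $f(0,\zeta_i^*)=\sum_{k\ge1}k^2e^{-\tau_ik^2}>0$.

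Suppose next that $f(0,\zeta_i^*)=0$. Let $a$ and $b$ be the orders of vanishing of $f$ in $t$ and in $\zeta$. For a near coordinate, Lemma B.1 gives $\min\{a,b\}=1$, and $a=1$ unless $\tau_i\in\mathcal E$. In this case put $\zeta_n^0=\zeta_i^*$. For a far coordinate we have $a=b=1$, because the zeros of $\vartheta$ are simple. In this case Hurwitz's theorem gives a simple zero $\zeta_n^0\to\zeta_i^*$ of $f_n(0,\cdot)$.

In both cases we can write

$$f_n(t,\zeta)=(\zeta-\zeta_n^0)^b\,U_n(t,\zeta)-t^a\,V_n(t,\zeta),$$

where $U_n$ and $V_n$ are holomorphic and converge uniformly near $(0,\zeta_i^*)$. Their limits take nonzero values $U^*$ and $V^*$ at that point. If $a=1$, this follows by splitting $f_n$ into $f_n(0,\zeta)$ and the rest. If $a\ge2$, the coordinate is near and $b=1$, and we split $f$ into $f(t,\zeta_i^*)$ and the rest.

Choose $\rho_i$ with $\rho_i^bU^*=\delta^aV^*$. Then $\rho_i\to0$. For a far coordinate $\rho_i$ is a constant multiple of $\delta$, so $n_i\rho_i$ converges. For a near coordinate $n_i\rho_i\to0$. With $r^{(n)}=(\zeta_i-\zeta_n^0)/\rho_i$,

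$$f_n(\delta G,\zeta_i+\rho_i\omega)=\delta^aV^*\Big((r^{(n)}+\omega)^b(1+o(1))-G^a(1+o(1))\Big).$$

If $r^{(n)}$ converges to a finite $r_i$, take $\Xi_i'=\delta^aV^*$ and $p_i=(r_i+\omega)^b-G^a$. If $|r^{(n)}|\to\infty$, take $\Xi_i'=\delta^aV^*(r^{(n)})^b$ and $p_i=1$.

In every case $|\Xi_i'|\ge n^{-C}$. Put $\Xi_i=\Xi_i'$ for a near coordinate. For a far coordinate, following (B.4), put $\Xi_i=-\frac14e^{\tau_in_i^2-2\mathrm in_i\zeta_i}\,\Xi_i'$. Then (B.3) holds. The last bound in (B.2) holds because $y_i$ is bounded for near coordinates, while for far ones

$$\big|e^{\tau_in_i^2-2\mathrm in_i\zeta_i}\big|=e^{(y_i^2-(\operatorname{Im}\zeta_i)^2)/\tau_i}.$$

This proves the claim.

*Step 3: The limit.* For $\omega$ in the closed unit polydisc, let

$$\Phi_n(\omega)=\frac{K^\flat(z_1+\rho_1\omega_1,\dots,z_d+\rho_d\omega_d)}{\eta^\alpha\prod_i\Xi_i}.$$

By (B.2), the denominator has modulus at least $n^{-C}e^{H(z)}$. Also, $H$ changes by $O(1)$ when $z$ is shifted in this way. Split the integral defining $K^\flat$ at $t_n=\eta n^{1/2}$, which is of order $n^{-3/2}$.

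For every $t\ge0$ and every $z'\in\mathbb C$ with imaginary part $y'$,

$$|\theta_i(t,z')|\le\sum_{k\ge1}k^2e^{-c_i(\tau+t)k^2+2k|y'|}\le C(1+|y'|)^2e^{-c_it/2}\exp\Big(\frac{y'^2}{\tau_i}\cdot\frac{\tau}{\tau+t/2}\Big).$$

Since $H(z)\ge\tau_*n^2$, the integral over $t\ge t_n$ is at most $n^Ce^{H(z)-cn^{1/2}}$. Its contribution to $\Phi_n$ tends to zero uniformly.

On $t\le t_n$, substitute $t=\eta G$ and use (B.3). Recall that $\sum_ic_i\eta n_i^2=1$. Dominated convergence gives, uniformly in $\omega$,

$$\Phi_n(\omega)\to\Phi_\infty(\omega)=g_0\,e^{-2\mathrm i\sum_i\psi_i\omega_i}\int_0^\infty\prod_ip_i(\omega_i,G)\,G^{\alpha-1}e^{-G}\,dG .$$

By Cauchy's formula, $\nabla\Phi_n(0)\to\nabla\Phi_\infty(0)$.

*Step 4: The contradiction.* Since $p_1=1$, at most $d-1$ of the $p_i$ are nonconstant. By (A4), either there are at most two of them, or all their exponents $a_i$ equal one. So Lemma B.2 applies to the integral in $\Phi_\infty$.

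If this integral is nonzero at $\omega=0$, then $\partial_1\Phi_\infty(0)\ne0$, because $\psi_1\ne0$ and the integral does not depend on $\omega_1$. If the integral is zero at $\omega=0$, then its gradient there is nonzero by Lemma B.2. In both cases $\partial_i\Phi_\infty(0)\ne0$ for some $i$. This $i$ is not in $\mathcal J$, since $\Phi_\infty$ does not depend on those variables.

As $|\rho_i|\le1$ for large $n$, it follows that $|\partial_iK^\flat(z)|\ge n^{-C}e^{H(z)}$. On the other hand,

$$\partial_iK^\flat=D_iK\cdot\sin z_i\prod_{j\notin\mathcal J,\ j\ne i}\sin^2z_j,$$

and $|\sin z_j|\le e^{\tau_jn}$ on $\Lambda_n$. Therefore $|D_iK(z)|\ge e^{H(z)-Cn}$, which contradicts (B.1) for large $n$. $\square$
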